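\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,stmaryrd,scalerel,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\sneg}{{\sim}}
\newcommand{\bor}{\ovee}
\DeclareMathOperator*{\bigbor}{\scalerel*{\ovee}{\sum}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\hook}{\hookrightarrow}
\newcommand{\MTL}{\mathrm{MTL}}
\newcommand{\fm}[1]{\mathsf{#1}}
\newcommand{\AEXP}[2]{\Sigma_{#1}^{#2\text{-}\mathrm{EXP}}}
\newcommand{\NEXP}[1]{#1\text{-}\mathrm{NEXP}}
\renewcommand{\phi}{\varphi}

\title{On the succinctness of nested negation in modal team logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lück and Vilander proved that one Boolean negation in front of an existential formula of team logic can save an exponential in length.
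We show that in modal team logic with lax semantics this happens again at every depth of nesting.
Let $\Sigma_1$ be the existential fragment, $\Pi_k$ the set of negations of $\Sigma_k$-formulas, and $\Sigma_{k+1}$ the existential closure of $\Sigma_k\cup\Pi_k$.
For all $1\le j\le k$, translating $\Pi_k$ into $\Sigma_j$ costs a tower of exactly $k-j+1$ exponentials.
The lower bounds are unconditional and use modal depth $k-1$.
We also determine the complexity of satisfiability for each $\Pi_k$ and each bound $d$ on the modal depth.
It is complete for nondeterministic $k$-fold exponential time if $k\le d+1$, and every further level adds one alternation to $(d+1)$-fold exponential time.
\end{abstract}

\maketitle

\section{Introduction}

In \emph{team semantics}, which goes back to Hodges~\cite{Hod97}, a formula is evaluated on a set of assignments or worlds.
This makes it possible to state that one variable is a function of others, as the dependence atom of Väänänen~\cite{Vaa07,Vaa08} does.
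The classical connectives take on an existential character in this setting: a disjunction asks for a split of the team, and a diamond for a team of successors.
Their universal counterparts become available with the \emph{Boolean negation} $\sneg$.
Adding it to modal logic yields \emph{modal team logic} $\MTL$, due to Müller~\cite{Mul14}.

The nesting depth of $\sneg$ thus plays the role of quantifier alternation.
It stratifies $\MTL$ into levels $\Sigma_k$ and $\Pi_k$, of which $\Sigma_1$ is the \emph{existential fragment}.
All levels have the same expressive power, because every formula is equivalent to a Boolean combination of classical ones~\cite{KMSV15,Luc18a}.
So if nested negation is good for anything, it must make formulas shorter.

Lück and Vilander~\cite{LV19} showed that the first negation does.
In propositional team logic, the atoms of dependence, independence, inclusion and exclusion have polynomial $\Pi_1$-definitions but only exponential $\Sigma_1$-definitions.
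One of their tools is the \emph{upper dimension} of Hella et al.~\cite{HLSV14}, which has since been developed further in~\cite{HLV23}.
The lower bounds of~\cite{HLSV14,LV19} all concern the existential fragment or parts of it.
At the other end, Lück~\cite{Luc19} proved that short formulas of full $\MTL$ can enforce models of non-elementary size.
He also proved that satisfiability at modal depth $d$ is complete for $(d+1)$-fold exponential time with polynomially many alternations.
The case $d=0$, and its connection with the exponential hierarchy, are treated in~\cite{HKLV16,HKVV18}.
Lück's analysis is graded by modal depth, and it does not say what any individual negation contributes.

\subsection*{Contribution.}
We determine this contribution exactly, for formula length and for the complexity of satisfiability.
The semantics is lax throughout.

After the definitions in Section~\ref{sec:prelim}, we prove in Section~\ref{sec:size} that translating $\Pi_k$ into $\Sigma_j$, for $1\le j\le k$, costs exactly $k-j+1$ exponentials.
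In particular, each of $\Sigma_k$ and $\Pi_k$ is exponentially more succinct than the other.
For $j=k=1$ the separating formula is the dependence atom, as in~\cite{LV19}.
In general it has modal depth $k-1$, and with one more modality the bound holds even for translations that are only correct on single worlds.
If the target level may use arbitrary atoms of dependency, at most one exponential is saved.
The bounds for teams also hold in first-order team logic without atoms of dependency.

In Section~\ref{sec:sat} we classify satisfiability by level and modal depth; see Table~\ref{tab:results}.
At modal depth $d$, each of the first $d+1$ negations adds an exponential, and each later one adds an alternation.

\begin{table}[t]
\centering
\begin{tabular}{lcccc}
\toprule
Fragments & $d=0$ & $d=1$ & $d=2$ & $d=\infty$\\
\midrule
$\Pi_1,\Sigma_2$ & $\NEXP1$ & $\NEXP1$ & $\NEXP1$ & $\NEXP1$\\
$\Pi_2,\Sigma_3$ & $\AEXP21$ & $\NEXP2$ & $\NEXP2$ & $\NEXP2$\\
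$\Pi_3,\Sigma_4$ & $\AEXP31$ & $\AEXP22$ & $\NEXP3$ & $\NEXP3$\\
$\Pi_4,\Sigma_5$ & $\AEXP41$ & $\AEXP32$ & $\AEXP23$ & $\NEXP4$\\
\bottomrule
\end{tabular}
\medskip
\caption{Satisfiability at modal depth at most $d$. All entries are completeness results. $\AEXP rh$ is the $r$-th level of the alternation hierarchy for $h$-fold exponential time.}
\label{tab:results}
\end{table}

Several ingredients come from earlier work.
The normal form is that of~\cite{KMSV15,Luc18a}, to which we add size estimates.
Counting teams whose unions violate a formula is the idea behind upper dimension.
Nested binary counters are due to Stockmeyer~\cite{Sto74}, and Lück~\cite{Luc19} compares modal types recursively inside $\MTL$.
Matz, Schweikardt and Thomas~\cite{MST02} separate the levels of monadic second-order logic by growth rates in a similar spirit.
What is new is a coding in which comparing, incrementing and exhausting the objects of the next order each take only one more negation.
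This is why the lower bounds meet the upper bounds.

\section{Preliminaries}\label{sec:prelim}

Let $\exp_0(n):=n$ and $\exp_{k+1}(n):=2^{\exp_k(n)}$.
A \emph{team} in a Kripke structure with worlds $W$ and accessibility relation $R$ is a possibly empty set $T\subseteq W$.
We write $RT$ for the set of successors of worlds in $T$, and $w(p)\in\{0,1\}$ for the value of a proposition $p$ at $w$.

\emph{Classical} formulas $\alpha,\beta,\dots$ are built from $\top,\bot,p,\neg p$ with $\land,\lor,\Diamond,\Box$.
By $\neg\alpha$ we mean the classical negation of $\alpha$ in negation normal form.
The set of worlds of $T$ that satisfy $\alpha$ is $T_\alpha$.

\begin{defi}[$\MTL$]
The formulas of $\MTL$ are built from classical formulas with $\sneg,\land,\bor,\lor,\Diamond,\Box$. Their semantics is:
\begin{alignat*}{2}
&T\vDash\alpha &&\iff T_\alpha=T,\\
&T\vDash\sneg\phi &&\iff T\nvDash\phi,\\
&T\vDash\phi\land\psi &&\iff T\vDash\phi\text{ and }T\vDash\psi,\\
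&T\vDash\phi\bor\psi &&\iff T\vDash\phi\text{ or }T\vDash\psi,\\
&T\vDash\phi\lor\psi &&\iff T=S\cup U\text{ for some }S\vDash\phi\text{ and }U\vDash\psi,\\
&T\vDash\Diamond\phi &&\iff S\vDash\phi\text{ for some }S\subseteq RT\text{ that contains a successor of each }w\in T,\\
&T\vDash\Box\phi &&\iff RT\vDash\phi.
\end{alignat*}
\end{defi}

On classical formulas, the first clause agrees with the others.
The \emph{length} of a formula is the number of nodes of its syntax tree, with literals as leaves.
Its \emph{modal depth} is the nesting depth of $\Diamond$ and $\Box$.
Equivalence, satisfiability and validity refer to all teams in all structures.

We use the abbreviations $\E\alpha:=\sneg\neg\alpha$ and $\alpha\hook\phi:=\neg\alpha\lor(\alpha\land\phi)$.
The first says that $T_\alpha\neq\emptyset$, and the second that $T_\alpha\vDash\phi$.
Note also that $\alpha\lor\phi$ says that $\phi$ holds after deleting some, possibly none, of the worlds satisfying $\alpha$.
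In particular, $\top\lor\phi$ says that some subteam satisfies $\phi$.
We write $p{=}1$ for $p$ and $p{=}0$ for $\neg p$.
An empty Boolean disjunction is $\sneg\top$.

\begin{defi}[Levels]
An occurrence of $\sneg$ is \emph{proper} if its argument is not classical.
For $k\ge1$, the level $\Sigma_k$ consists of the formulas in which proper negations are nested to depth at most $k-1$, and $\Pi_k:=\{\sneg\phi\mid\phi\in\Sigma_k\}$.
\end{defi}

So $\Sigma_{k+1}$ is the closure of $\Sigma_k\cup\Pi_k$ under $\land,\bor,\lor,\Diamond,\Box$.
Since $\sneg\alpha\equiv\top\lor(\sneg\bot\land\neg\alpha)$, the modality-free part of $\Sigma_1$ is, up to a linear change in length, the existential fragment of~\cite{LV19} with lax disjunction.

\section{Tight bounds for eliminating negation}\label{sec:size}

We state the main theorem now and prove it in the next three subsections.

\begin{thm}\label{thm:size}
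Let $1\le j\le k$ be fixed.
\begin{enumerate}
\item Every $\Sigma_{k+1}$-formula of length $s$, and so every $\Pi_k$-formula of length $s$, is equivalent to a $\Sigma_j$-formula of length $\exp_{k-j+1}(O(s))$.
\item There are $\Pi_k$-formulas $\phi_n$ of length $O(n)$ and modal depth $k-1$ such that every $\Sigma_j$-formula equivalent to $\phi_n$ has length $\exp_{k-j+1}(\Omega(n))$.
\item The same lower bound holds for every $\Sigma_j$-formula that agrees with $\Box\phi_n$ on all one-element teams.
\end{enumerate}
\end{thm}

As $\Box$ commutes with $\sneg$, the formula $\Box\phi_n$ can also be written in $\Pi_k$.
Negating both sides gives the same bounds for translating $\Sigma_k$ into $\Pi_j$.

\subsection{Upper bounds via normal forms}

\begin{defi}
A \emph{basic formula} has the form $[\alpha;B]:=\alpha\land\bigwedge_{\beta\in B}\E\beta$, where $B$ is a finite set of classical formulas, each of which entails $\alpha$.
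A \emph{normal form} is a Boolean disjunction of basic formulas.
It has \emph{rank} at most $L$ if it has at most $2^L$ disjuncts, each of length at most $L$.
\end{defi}

\begin{lem}\label{lem:nf}
Let $\phi\in\Sigma_1$ have length $s$.
If $\bor$ does not occur in $\phi$, then one can compute in polynomial time an equivalent basic formula of length at most $4s^3$ and no greater modal depth.
In general, $\phi$ is equivalent to a Boolean disjunction of at most $2^s$ such formulas.
\end{lem}
\begin{proof}
The operators $\land,\lor,\Diamond,\Box$ distribute over $\bor$.
Hence $\phi$ is equivalent to the Boolean disjunction of the at most $2^s$ formulas obtained by selecting one side of each $\bor$.
To each of them we apply the following equivalences bottom-up, where $\beta$ ranges over $B$ and $\beta'$ over $B'$:
\begin{align*}
\alpha&\equiv[\alpha;\emptyset], &
[\alpha;B]\land[\alpha';B']&\equiv[\alpha\land\alpha';\{\beta\land\alpha'\}\cup\{\alpha\land\beta'\}],\\
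\sneg\alpha&\equiv[\top;\{\neg\alpha\}], &
[\alpha;B]\lor[\alpha';B']&\equiv[\alpha\lor\alpha';B\cup B'],\\
\Diamond[\alpha;B]&\equiv[\Diamond\alpha;\{\Diamond\beta\}], &
\Box[\alpha;B]&\equiv[\Box\alpha;\{\Box\alpha\land\Diamond\beta\}].
\end{align*}
Only the directions from right to left for $\lor$ and $\Diamond$ need an argument.
They are witnessed by the split $(T_\alpha,T_{\alpha'})$ and by the team $(RT)_\alpha$, because each $\beta$ entails $\alpha$ and each $\beta'$ entails $\alpha'$.
By induction, the result $[\alpha;B]$ has $|\alpha|\le s$, at most $s$ members in $B$, and $|\beta|\le s^2$ for each of them.
\end{proof}

\begin{lem}\label{lem:elim}
Let $k\ge1$.
From a $\Sigma_{k+1}$-formula of length $s$ one can compute, in exponential time, an equivalent $\Sigma_k$-formula of length $2^{O(s)}$, with no new propositions and no greater modal depth.
\end{lem}
\begin{proof}
If $\sneg\psi$ is an innermost proper negation, then $\psi\in\Sigma_1$.
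Let $\bigbor_i[\alpha_i;B_i]$ be its normal form from Lemma~\ref{lem:nf}, and replace $\sneg\psi$ by
\[
\bigwedge_i\Big(\sneg\alpha_i\bor\bigbor_{\beta\in B_i}\neg\beta\Big).
\]
This formula has no proper negation.
Replacing all innermost proper negations at once therefore lowers the nesting depth by one.
\end{proof}

Applying this lemma $k-j+1$ times proves Theorem~\ref{thm:size}(1).

\subsection{Dependence atoms of higher order}

Fix $n\ge1$.
The \emph{objects} of order $1$ form the set $O_1:=\{0,1\}^n$, and those of order $k+1$ form the set $O_{k+1}$ of functions $O_k\to\{0,1\}$.
Thus $|O_k|=\exp_k(n)$.

A world will store a function in its successors, each of which holds an argument and a value.
There are two \emph{tracks} $t\in\{1,2\}$, with propositions $p^t_1,\dots,p^t_n$ and $b^t$.
The second track is needed only in Section~\ref{sec:sat}.

\begin{defi}[Codes]
Let $w$ be a world of an arbitrary structure.
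\begin{itemize}
\item $w$ \emph{codes} $x\in O_1$ on track $t$ if $x=(w(p^t_1),\dots,w(p^t_n))$.
\item $w$ \emph{codes} $f\in O_{k+1}$ on track $t$ if $v(b^t)=f(x)$ whenever $v$ is a successor of $w$ that codes $x\in O_k$ on track $1$.
\end{itemize}
\end{defi}

A world may code several objects of a given order, or none.
We define
\begin{align*}
\fm{const}^t_1&:=\bigwedge_{i=1}^n(p^t_i\bor\neg p^t_i),\\
\fm{dep}^t_k&:=\sneg\big(\top\lor(\fm{const}^1_k\land\E b^t\land\E\neg b^t)\big),\\
\fm{const}^t_{k+1}&:=\Box\,\fm{dep}^t_k.
\end{align*}
Then $\fm{const}^t_k\in\Sigma_k$ and $\fm{dep}^t_k\in\Pi_k$.
Both have length $O(n+k)$ and modal depth $k-1$.
The formula $\fm{dep}^1_1$ is the known definition of the dependence atom~\cite{HKVV18,LV19}.
The point of the recursion is that dependence among the successors of a team amounts to constancy of the next order in the team itself.

\begin{lem}\label{lem:dep}
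The following hold for every team $T$ and every $k\ge1$.
\begin{enumerate}
\item[(a)] $T\vDash\fm{const}^t_k$ iff some $x\in O_k$ is coded on track $t$ by all worlds of $T$.
\item[(b)] $T\vDash\fm{dep}^t_k$ iff there is $f\in O_{k+1}$ such that $v(b^t)=f(x)$ whenever $v\in T$ codes $x\in O_k$ on track $1$.
\end{enumerate}
\end{lem}
\begin{proof}
Statement (a) is clear for $k=1$.
Assume (a) for $k$.
Then $T\nvDash\fm{dep}^t_k$ iff two worlds of $T$ code a common $x\in O_k$ on track $1$ and disagree on $b^t$.
In that case no $f$ as in (b) exists.
Otherwise, let $f(x)$ be the common value of $b^t$ in the worlds of $T$ that code $x$, or $0$ if there are none.
This proves (b) for $k$.
Finally, $f$ satisfies the condition in (b) for $RT$ exactly if all worlds of $T$ code $f$ on track $t$.
This is (a) for $k+1$.
\end{proof}

\subsection{Lower bounds via unions}

We build a structure with worlds $v_{x,i}$ for all objects $x$ of order at most $k+1$ and all $i\in\{0,1\}$.
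Let $v_{x,i}(b^1)=i$.
For $x\in O_1$, the propositions $p^1_1,\dots,p^1_n$ spell out $x$ at $v_{x,i}$.
All other propositions are false.
For an object $f$ of order $l+1$, the set of successors of $v_{f,i}$ is
\[
T_f:=\{v_{x,f(x)}\mid x\in O_l\}.
\]
By induction, $v_{x,i}$ codes $x$ on track $1$ and no other object of that order.
So for distinct $f,g\in O_{k+1}$, Lemma~\ref{lem:dep} gives
\begin{equation}\label{eq:union}
T_f\vDash\fm{dep}^1_k\qquad\text{and}\qquad T_f\cup T_g\nvDash\fm{dep}^1_k.
\end{equation}
For each such pair we add a world $u_{f,g}$ with set of successors $T_f\cup T_g$, at which all propositions are false.

\begin{lem}\label{lem:rank}
If a normal form of rank at most $L$ agrees with $\Box\,\fm{dep}^1_k$ on all one-element teams, then $2L\ge\exp_k(n)$.
\end{lem}
\begin{proof}
For each $f\in O_{k+1}$, choose a disjunct that is true in $\{v_{f,0}\}$.
Let the \emph{record} of $f$ consist of this disjunct and of the truth values at $v_{f,0}$ of its subformulas of the form $\Box\eta$ or $\Diamond\eta$.
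These subformulas are classical.
There are at most $2^L\cdot2^L$ records.

Suppose that $f\neq g$ have the same record.
A formula $\Box\eta$ holds at $u_{f,g}$ iff it holds at both $v_{f,0}$ and $v_{g,0}$, and $\Diamond\eta$ holds at $u_{f,g}$ iff it holds at one of them.
Hence the recorded subformulas have the same values at all three worlds, and so do the propositions.
The chosen disjunct is therefore true in $\{u_{f,g}\}$, which contradicts~\eqref{eq:union}.
It follows that $2^{2L}\ge|O_{k+1}|=2^{\exp_k(n)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:size}(2) and (3)]
Let $\phi_n:=\fm{dep}^1_k$.
Suppose that $\psi\in\Sigma_j$ has length $s$ and agrees with $\Box\phi_n$ on one-element teams.
By Lemma~\ref{lem:elim}, $\psi$ is equivalent to a $\Sigma_1$-formula of length $s'\le\exp_{j-1}(cs)$, where $c$ depends only on $j$.
By Lemma~\ref{lem:nf}, it has a normal form of rank at most $4s'^3$.
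Lemma~\ref{lem:rank} gives $8s'^3\ge\exp_k(n)$, so $s'\ge\exp_k(n/4)$ for large $n$.
Thus $cs\ge\exp_{k-j+1}(n/4)$, which proves (3).
If $\psi\in\Sigma_j$ is equivalent to $\phi_n$, then (3) applies to $\Box\psi$, which proves (2).
\end{proof}

\subsection{From formulas to atoms, sharing and quantifiers}

The standard atoms of~\cite{LV19} are special cases of the following notion.
A \emph{generalized atom} is an expression $A(\alpha_1,\dots,\alpha_m)$ with classical arguments, whose truth in a team $T$ depends only on the set of vectors of truth values that $(\alpha_1,\dots,\alpha_m)$ takes in $T$.
Its length is $1+\sum_i|\alpha_i|$.
No definability or computability of $A$ is assumed.

\begin{cor}
Let $1\le j<k$ be fixed.
Every $\Sigma_j$-formula with arbitrary generalized atoms that is equivalent to $\phi_n$ has length $\exp_{k-j}(\Omega(n))$.
Every atom-free $\Sigma_j$-formula equivalent to $\phi_n$ has $\exp_{k-j}(\Omega(n))$ distinct subformulas.
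\end{cor}
\begin{proof}
For $z\in\{0,1\}^m$, let the classical formula $\chi_z$ say that the arguments of an atom take the values $z$.
The atom is a Boolean disjunction of formulas $[\bigvee_{z\in Z}\chi_z;\{\chi_z\mid z\in Z\}]$, one for each set $Z$ that it accepts.
In a $\Sigma_1$-formula of length $s$ with atoms, select one such formula for each atom and one side of each $\bor$.
There are $2^{2^{O(s)}}$ selections, each of length $2^{O(s)}$.
By Lemma~\ref{lem:nf}, we obtain a normal form of rank $2^{O(s)}$.

For $j=1$, we prefix the given formula with $\Box$ and apply Lemma~\ref{lem:rank} to this normal form.
For $j>1$, we use these normal forms in the proof of Lemma~\ref{lem:elim} and also expand all remaining atoms.
The result is an atom-free $\Sigma_{j-1}$-formula of length $\exp_2(O(s))$, to which Theorem~\ref{thm:size}(2) applies.

The second claim holds since a formula with $s$ distinct subformulas has length less than $2^s$.
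\end{proof}

Next, let $\mathrm{FO}(\sneg)$ be first-order logic under lax team semantics, with $\sneg$ and $\bor$ but without atoms of dependency~\cite{Luc18b}.
Its levels are defined as above, with first-order formulas as the classical ones.

\begin{cor}
For fixed $1\le j\le k$, the worst-case length of the shortest $\Sigma_j$-equivalent of a $\Pi_k$-formula of $\mathrm{FO}(\sneg)$ of length at most $s$ is $\exp_{k-j+1}(\Theta(s))$.
\end{cor}
\begin{proof}
The equivalences in Lemma~\ref{lem:nf} hold, for the same reasons, with $\exists z$ and $\forall z$ in place of $\Diamond$ and $\Box$.
Lemma~\ref{lem:elim} and the upper bound follow.

Translate $\phi_n$ into $\phi_n^*(z)$ by turning propositions into unary predicates and $\Box\psi$ into $\forall z'(Rzz'\hook\psi^*(z'))$.
This keeps the level and changes the length linearly.
By induction, a team of assignments satisfies $\phi_n^*(z)$ iff its set of $z$-values satisfies $\phi_n$.
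A basic formula that holds in two teams holds in their union.
So by~\eqref{eq:union}, a normal form of $\phi_n^*$ has at least $\exp_{k+1}(n)$ disjuncts.
Hence an equivalent $\Sigma_1$-formula has length at least $\exp_k(n)$, and we conclude with Lemma~\ref{lem:elim} as before.
\end{proof}

\section{Tight bounds for satisfiability}\label{sec:sat}

Let $\AEXP rh$ be the class of problems decided in time $\exp_h(\mathrm{poly})$ by an alternating Turing machine that starts in an existential state and alternates at most $r-1$ times.
For $r=1$ this is $\NEXP h$.
Completeness refers to polynomial-time reductions.

\begin{thm}\label{thm:sat}
Fix $k\ge1$ and $d\in\{0,1,\dots,\infty\}$, and let $h:=\min(k,d+1)$ and $r:=k-h+1$.
For formulas of modal depth at most $d$, satisfiability is $\AEXP rh$-complete both for $\Pi_k$ and for $\Sigma_{k+1}$.
Validity for $\Sigma_k$ and for $\Pi_{k+1}$ is complete for the complementary class.
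\end{thm}

The statement on validity follows by negating formulas.
As $\Pi_k\subseteq\Sigma_{k+1}$, it suffices to prove membership for $\Sigma_{k+1}$ and hardness for $\Pi_k$.

\subsection{Upper bounds via elimination}

Let $\phi\in\Sigma_{k+1}$ have length $s$.
Applying Lemma~\ref{lem:elim} $h$ times, we compute an equivalent $\Sigma_r$-formula $\phi'$ of length $L=\exp_h(O(s))$ and no greater modal depth.

Suppose first that $r=1$.
We guess one side of each $\bor$ in $\phi'$ and compute the basic formula $[\alpha;B]$ of Lemma~\ref{lem:nf}.
It is satisfiable iff each $\beta\in B$ is classically satisfiable, since we can take the disjoint union of pointed models of the $\beta$ and let their points form the team.
Each $\beta$ has length at most $L^2$ and modal depth at most $s$.
If it is satisfiable, it therefore has a tree model of branching at most $L^2$ and height at most $s$.
These models have $L^{O(s)}\le\exp_h(\mathrm{poly}(s))$ worlds, so we can guess and verify them.

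Now suppose that $r>1$, so that $h=d+1$.
By~\cite[Theorem~4.6, Proposition~4.7 and Lemmas~4.8--4.9]{Luc19}, one can compute in time $\exp_{d+1}(\mathrm{poly}(s))$ a structure in which every satisfiable formula of modal depth at most $d$ over the propositions of $\phi$ is true in some team.
We guess the team.

It remains to see that model checking for $\Sigma_r$ lies in the level $\Sigma^{\mathrm P}_r$ of the polynomial hierarchy.
Working down from the root until a proper negation is reached, guess a side for each $\bor$, a split for each $\lor$ and a team for each $\Diamond$.
The subformulas $\alpha$ and $\sneg\alpha$ are checked in polynomial time.
What is left is a conjunction of claims $S\nvDash\psi$ with $\psi\in\Sigma_{r-1}$, and by induction this is a $\Pi^{\mathrm P}_{r-1}$-condition.
For $\Sigma_1$ no such claims are left.

\subsection{Enforcing all objects}

For hardness we must control arbitrary models.
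In this subsection and the next, every formula with index $l$ belongs to $\Sigma_l$ and has modal depth at most $l-1$.
For fixed $l$ it is computable in time polynomial in $n$.
All of this is immediate from the definitions.

To compare two objects, we keep them on different \emph{sides} of a team.
The side of a world is the value of a proposition $e$.
A second proposition $e'$ records the side of its predecessors.

\begin{defi}
A world \emph{codes the pair} $(x,y)\in O_l^2$ if it codes $x$ on track $1$ and $y$ on track $2$.
It \emph{represents} the pair if, in addition, $l=1$ or each of its successors codes some object of $O_{l-1}$ on track $1$.

Every world is \emph{$1$-regular}.
A world $w$ is \emph{$(l+1)$-regular} if
\begin{enumerate}
\item[(R1)] all its successors are $l$-regular,
\item[(R2)] $v(e')=w(e)$ for all its successors $v$, and
\item[(R3)] on each side, every pair in $O_l^2$ is represented by a successor of $w$.
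\end{enumerate}
\end{defi}

An $l$-regular world codes at most one object of order $l$ on each track.
For $l>1$ this is because (R3) provides a successor for every argument.

The formula $\fm{miss}_1$ below is the negation of the formula for full teams in~\cite{HKVV18}.
At higher orders, the diamond lets each world select a position at which it differs from a missing pair.
\begin{align*}
\fm{miss}_1&:=\bigvee_{t=1}^2\bigvee_{i=1}^n(p^t_i\bor\neg p^t_i),\\
\fm{miss}_{l+1}&:=\Diamond(\fm{dep}^1_l\lor\fm{dep}^2_l),\\
\fm{gap}_l&:=(e\hook\fm{miss}_l)\bor(\neg e\hook\fm{miss}_l).
\end{align*}

\begin{lem}\label{lem:miss}
A team $T$ of $l$-regular worlds satisfies $\fm{miss}_l$ iff some pair in $O_l^2$ is not represented in $T$.
Hence $T\nvDash\fm{gap}_l$ iff every pair is represented on both sides of $T$.
\end{lem}
\begin{proof}
We have $T\vDash\fm{miss}_1$ iff there are values $a^t_i\in\{0,1\}$ such that every world of $T$ satisfies $p^t_i{=}a^t_i$ for some $t$ and $i$.
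This says that the pair with the bits $1-a^t_i$ is missing.

Now let $T$ consist of $(l+1)$-regular worlds.
Suppose that $(f^1,f^2)$ is not represented in $T$.
Then each $w\in T$ has a successor $v$ of one of two kinds.
Either $v$ codes no object of $O_l$ on track $1$, and we put it into a set $S_1$.
Or it codes some $x$, and $v(b^t)\neq f^t(x)$ for some $t$; then we put it into $S_t$.
In the second case $x$ is unique, as $v$ is $l$-regular.
So $1-f^t$ witnesses $S_t\vDash\fm{dep}^t_l$ in Lemma~\ref{lem:dep}(b), and $S_1\cup S_2$ witnesses $T\vDash\fm{miss}_{l+1}$.

Conversely, let $S_1\cup S_2$ witness $T\vDash\fm{miss}_{l+1}$, and let $g^t$ witness $S_t\vDash\fm{dep}^t_l$.
Suppose that $w\in T$ represents $(1-g^1,1-g^2)$.
It has a successor $v$ in some $S_t$, and $v$ codes some $x$ on track $1$.
Then $v(b^t)$ equals both $g^t(x)$ and $1-g^t(x)$, which is impossible.
\end{proof}

Regularity can be tested as well. Let $\fm{irr}_1:=\sneg\top$ and
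\[
\fm{irr}_{l+1}:=\Box\,\fm{irr}_l\;\bor\;\sneg\big((e\land\Box e')\lor(\neg e\land\Box\neg e')\big)\;\bor\;\big(\top\lor(\sneg\bot\land\Box\,\fm{gap}_l)\big).
\]

\begin{lem}\label{lem:irr}
$T\nvDash\fm{irr}_l$ iff all worlds of $T$ are $l$-regular.
\end{lem}
\begin{proof}
This is trivial for $l=1$.
For $l+1$, the first disjunct fails iff (R1) holds throughout $T$, by induction.
The second fails iff (R2) does.
Given (R1), Lemma~\ref{lem:miss} shows that the third fails iff, for every non-empty $S\subseteq T$, all pairs are represented on both sides of $RS$.
This holds for all such $S$ iff it holds for the one-element ones, which is (R3).
\end{proof}

\begin{lem}\label{lem:exist}
For every $l$ there is a structure in which, on each side, every pair in $O_l^2$ is represented by an $l$-regular world.
\end{lem}
\begin{proof}
Take layers $W_m:=O_m^2\times\{0,1\}^4$ for $1\le m\le l$, where the four bits are the values of $e,e',b^1,b^2$.
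In $W_1$, the propositions $p^t_i$ spell out the first two components.
The successors of $(f^1,f^2,i,\dots)\in W_{m+1}$ are the worlds $(x,y,j,i,f^1(x),f^2(x))$ with $x,y\in O_m$ and $j\in\{0,1\}$.
By induction, each world of $W_m$ is $m$-regular and represents its first two components.
\end{proof}

\subsection{Counting with objects}

We identify $O_l$ with $\{0,\dots,M_l\}$, where $M_l:=\exp_l(n)-1$.
A tuple $x\in O_1$ has the value $\sum_ix_i2^{i-1}$, and a function $f$ has the value $\sum_xf(x)2^x$.
We need five relations on each $O_l$:
\[
\fm{succ}:=\{(x,x+1)\mid x<M_l\},\qquad
\fm{end}[a_0a_1]:=\{(a_0M_l,a_1M_l)\}\quad(a_0,a_1\in\{0,1\}).
\]

\begin{lem}\label{lem:rel}
For each of these relations $\rho$, each $l$ and each track $t$, there is a formula $\rho^t_l$ with the following property.
Let $T$ be a team of $l$-regular worlds with both sides non-empty.
Then $T\vDash\rho^t_l$ iff there is $(x_0,x_1)\in\rho$ such that, for $i=0,1$, all worlds on side $i$ code $x_i\in O_l$ on track $t$.
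\end{lem}
\begin{proof}
For $l=1$ we take
\begin{align*}
\fm{end}[a_0a_1]^t_1&:=\bigwedge_{i=1}^n\big((\neg e\land p^t_i{=}a_0)\lor(e\land p^t_i{=}a_1)\big),\\
\fm{succ}^t_1&:=\bigbor_{m=1}^n\Big(\bigwedge_{i<m}(p^t_i\leftrightarrow\neg e)\land(p^t_m\leftrightarrow e)\land\bigwedge_{i>m}(p^t_i\bor\neg p^t_i)\Big),
\end{align*}
where $\leftrightarrow$ is the classical biconditional.

For the step to $l+1$, let $T$ consist of $(l+1)$-regular worlds and have both sides non-empty.
By Lemma~\ref{lem:dep}, the formula
\[
\fm{sides}:=(\neg e\hook\fm{const}^t_{l+1})\land(e\hook\fm{const}^t_{l+1})
\]
says that the worlds on side $i$ code a common function $f_i$ on track $t$, for $i=0,1$.
Assume that it holds.
By regularity, $f_0$ and $f_1$ are unique.
For a condition $P$ on matrices $\mu=(\mu_{ij})_{i,j\in\{0,1\}}$ of bits, let
\[
\fm{all}(\rho,P):=\Box\sneg\Big(\top\lor\Big(\rho^1_l\land\bigbor_{\mu\text{ violates }P}\ \bigwedge_{i,j}\E(e'{=}i\land e{=}j\land b^t{=}\mu_{ij})\Big)\Big).
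\]
We claim that $T\vDash\fm{all}(\rho,P)$ iff the matrix $(f_i(x_j))_{i,j}$ satisfies $P$ for all $(x_0,x_1)\in\rho$.

Suppose that the formula fails, through a subteam $S\subseteq RT$ and a matrix $\mu$.
Let $v_{ij}\in S$ witness the four $\E$-formulas.
Both sides of $S$ are non-empty, so by induction there is $(x_0,x_1)\in\rho$ such that $v_{ij}$ codes $x_j$ on track $1$.
By (R2), $v_{ij}$ has a predecessor on side $i$ of $T$.
Hence $\mu_{ij}=f_i(x_j)$, and this matrix violates $P$.

Conversely, let $(x_0,x_1)\in\rho$ yield a matrix that violates $P$.
Choose $w_i$ on side $i$ of $T$.
By (R3), $w_i$ has a successor $v_{ij}$ on side $j$ that codes $x_j$ on track $1$.
These four worlds form a subteam of $RT$ that makes the formula fail.
This proves the claim.

Every $x\in O_l$ occurs in some pair of $\fm{succ}$, so we may put
\[
\fm{end}[a_0a_1]^t_{l+1}:=\fm{sides}\land\fm{all}(\fm{succ},\ \mu_{ij}=a_i\text{ for all }i,j).
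\]
Finally, $f_1=f_0+1$ iff three conditions hold: the lowest bit changes; the bit at $x+1$ changes exactly when the bit at $x$ goes from $1$ to $0$; and the highest bit does not go from $1$ to $0$.
We therefore put
\begin{align*}
\fm{succ}^t_{l+1}:=\fm{sides}&\land\fm{all}(\fm{end}[00],\ \mu_{00}\neq\mu_{10})\\
&\land\fm{all}(\fm{succ},\ \mu_{01}\neq\mu_{11}\Leftrightarrow\mu_{00}>\mu_{10})\\
&\land\fm{all}(\fm{end}[11],\ \mu_{00}\le\mu_{10}).\qedhere
\end{align*}
\end{proof}

\subsection{Lower bounds via a tiling game}

Fix $h$ and $r$ as in Theorem~\ref{thm:sat}.
An instance of the game consists of a number $n$ in unary, a finite set $C$ of tiles, relations $H,V,J\subseteq C^2$ and a tile $c_0$.
We call the elements of $O_h^2$ \emph{cells}.
A \emph{tiling} is a map $\tau$ from cells to tiles such that $(\tau(x,y),\tau(x+1,y))\in H$ and $(\tau(x,y),\tau(x,y+1))\in V$ whenever these cells exist.

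Two players take turns choosing tilings $\tau_1,\dots,\tau_r$.
The tiling $\tau_1$ is \emph{legal} if $\tau_1(0,0)=c_0$.
For $a>1$, the tiling $\tau_a$ is legal if $(\tau_{a-1}(x,M_h),\tau_a(x,0))\in J$ for all $x$.
A move $\tau_a$ is \emph{winning} if it is legal and either $a=r$ or there is no winning reply $\tau_{a+1}$.

Deciding whether there is a winning first move is $\AEXP rh$-hard, by the usual encoding of computations as tilings (see~\cite{vEB97}, and~\cite{Gra90} for domino games).
To recall why, write membership of a word $w$ in a language of this class as
\[
\exists y_1\,\neg\exists y_2\cdots\neg\exists y_r:\ \mathcal M\text{ accepts }(w,y_1,\dots,y_r),
\]
where $\mathcal M$ is a deterministic polynomial-time machine and the $y_a$ have length $\exp_h(\mathrm{poly}(|w|))$.
The nondeterministic machine of round $a$ appends a guess for $y_a$ to the tape.
It then accepts if $a<r$, and runs $\mathcal M$ if $a=r$.
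Choose $n$ polynomial in $|w|$ so that all runs fit into the square.
Rows encode configurations, where accepting configurations repeat and rejecting ones have no successor.
The word $w$ is built into the tiles, so that $c_0$ and $H$ enforce the first configuration.
The relation $J$ hands the tape over to the next machine.
Legal moves then describe exactly the accepting runs.

We express the game using the tiles as propositions, together with propositions $u_1,\dots,u_r$ for the rounds.
Let the classical formula $\fm{one}$ say that exactly one tile and exactly one $u_a$ are true.
The following formula detects unsuitable teams:
\[
\fm{init}:=\fm{irr}_h\bor\sneg\fm{one}\bor\bigbor_{a=2}^r\bigbor_{c\in C}\big((u_a\land c)\hook\fm{gap}_h\big).
\]
For $Q\subseteq C^2$, let
\[
\fm{clash}_{a,a'}(\psi,Q):=\bigbor_{(c,c')\notin Q}\Big(\top\lor\big(\psi\land\E(\neg e\land u_a\land c)\land\E(e\land u_{a'}\land c')\big)\Big).
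\]
Let $\fm{bad}_a$ be the Boolean disjunction of the following five formulas:
\begin{enumerate}
\item $u_a\hook\fm{gap}_h$;
\item $\fm{clash}_{a,a}(\fm{const}^1_h\land\fm{const}^2_h,\{(c,c)\mid c\in C\})$;
\item $\fm{clash}_{a,a}(\fm{succ}^1_h\land\fm{const}^2_h,H)$;
\item $\fm{clash}_{a,a}(\fm{const}^1_h\land\fm{succ}^2_h,V)$;
\item $\fm{clash}_{1,1}(\fm{end}[00]^1_h\land\fm{end}[00]^2_h,\{(c_0,c_0)\})$ if $a=1$, and\\
$\fm{clash}_{a-1,a}(\fm{const}^1_h\land\fm{end}[10]^2_h,J)$ if $a>1$.
\end{enumerate}
Finally, we set
\begin{gather*}
\fm{lose}_r:=\fm{bad}_r,\qquad
\fm{lose}_a:=\fm{bad}_a\bor(u_{a+1}\lor\sneg\fm{lose}_{a+1})\quad(a<r),\\
\Phi:=\sneg(\fm{init}\bor\fm{lose}_1).
\end{gather*}
Both $\fm{init}$ and $\fm{bad}_a$ lie in $\Sigma_h$.
Hence $\fm{lose}_a\in\Sigma_{h+r-a}$ and $\Phi\in\Pi_{h+r-1}=\Pi_k$.
Moreover, $\Phi$ has modal depth at most $h-1\le d$ and is computable in polynomial time.

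A team \emph{displays} a map $\tau\colon O_h^2\to C$ in round $a$ if its $u_a$-worlds meet two conditions: every cell is represented on both sides, and every world that codes a cell $z$ carries the tile $\tau(z)$.

\begin{lem}\label{lem:game}
Let $T\nvDash\fm{init}$, and let $S\subseteq T$ contain all worlds of $T$ that belong to rounds after $a$.
If $a>1$, assume that $S$ displays $\tau_{a-1}$ in round $a-1$.
Then $S\nvDash\fm{lose}_a$ iff $S$ displays a winning move in round $a$.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:irr}, all worlds of $T$ are $h$-regular, so each codes at most one cell.
Each also has exactly one tile and one round.
We first show that $S\nvDash\fm{bad}_a$ iff $S$ displays a legal move in round $a$.

Suppose that $S\nvDash\fm{bad}_a$.
As (1) fails, every cell is represented on both sides by $u_a$-worlds, by Lemma~\ref{lem:miss}.
As (2) fails, two $u_a$-worlds on opposite sides that code the same cell have the same tile.
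Both sides contain such a world, so all $u_a$-worlds that code this cell have the same tile.
Thus $S$ displays a map $\tau_a$.
If $\tau_a$ violated one of the constraints, then two worlds on opposite sides that represent the cells in question would witness (3), (4) or (5), by Lemmas~\ref{lem:dep} and~\ref{lem:rel}.

Conversely, suppose that $S$ displays a legal move.
Then (1) fails.
A subteam that witnesses one of (2)--(5) has both sides non-empty.
By the same two lemmas, the witnesses of its $\E$-formulas code cells that stand in the relation described by $\psi$.
Their tiles are the displayed ones and so form a pair in $Q$, a contradiction.

We now prove the lemma by downward induction on $a$.
The case $a=r$ is done.
Let $a<r$, and assume that $S$ displays a legal move $\tau_a$, since otherwise both sides of the equivalence are false.
The formula $u_{a+1}\lor\sneg\fm{lose}_{a+1}$ says that $\fm{lose}_{a+1}$ can be made false by deleting worlds of round $a+1$.
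Such a deletion leaves the other rounds intact.
By induction, the formula thus says that some deletion displays a winning reply to $\tau_a$.

Every map $\tau$ can be displayed in this way.
Indeed, since $T\nvDash\fm{init}$, every cell is represented in round $a+1$ on both sides and with every tile.
So it suffices to keep the worlds that represent a cell $z$ and carry $\tau(z)$.
Hence $S\nvDash\fm{lose}_a$ iff $\tau_a$ has no winning reply.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{thm:sat}]
If $T\vDash\Phi$, then Lemma~\ref{lem:game} with $a=1$ and $S=T$ yields a winning first move.

Conversely, let $\tau_1$ be winning.
In the structure of Lemma~\ref{lem:exist} for $l=h$, replace each world of $W_h$ by copies with the same successors, one for each choice of a round and a tile.
Let $T$ contain all copies of rounds $2,\dots,r$, and those copies of round $1$ that carry the tile which $\tau_1$ assigns to their cell.
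Then $T\nvDash\fm{init}$ by Lemmas~\ref{lem:miss} and~\ref{lem:irr}, and $T$ displays $\tau_1$ in round $1$.
By Lemma~\ref{lem:game}, $T\vDash\Phi$.
\end{proof}

\section{Conclusion}

The exponential gap that Lück and Vilander found between existential formulas and their negations is the first step of an infinite hierarchy.
In modal team logic with lax semantics, every level of Boolean negation can be removed at the cost of one exponential, and at every level this cost is unavoidable.
The same iterated dependence atom also gives the exact complexity of satisfiability for each $\Pi_k$ at each modal depth.

Our separation of $\Pi_k$ from $\Sigma_k$ uses modal depth $k-1$.
We do not know whether the levels above $d+1$ differ in succinctness at a fixed modal depth $d$.
In particular, for propositional team logic the question remains open from the second level on.
Theorem~\ref{thm:sat} suggests that a different method is needed there, because those levels add alternations and no longer add exponentials.
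It would also be interesting to treat the strict disjunction and diamond, which can count worlds and so escape the normal form used here.

\end{document}
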